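# Learning General Gaussian Priors from Related Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A general Gaussian prior improves the generalization of the noisy linear perceptron, but it has of order $N^2$ parameters. We determine how well a new rule can be learned when these must be inferred from $T$ related rules, each seen through $p$ examples.

We first treat arbitrary distributions of bounded prior covariances, with a bounded input matrix and positive noise. A single Gaussian prior, fitted with the outputs of $n$ further rules on the same inputs, matches the hierarchical Bayes learner up to an error that vanishes as $n$ grows, uniformly in $N$.

We then take isotropic Gaussian inputs, a known noise level, and a covariance with known bounded spectrum and unknown eigenvectors. We calculate the limiting minimax generalization error in two regimes: $p$ and $T$ proportional to $N$, with $\lim T/N\ne1$; and $1\le p=o(N)$, with $T$ of order $N^3/p^2$. In both it is the learning curve of a known Gaussian prior with an explicitly contracted spectrum, and a weight decay matrix computed in polynomial time comes arbitrarily close to it. If $Tp^2=o(N^3)$, no learner improves asymptotically on isotropic weight decay.

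**Keywords:** Learning and generalization, Priors, Learning to learn, Random matrices.

## 1 Introduction

A prior helps a learner to the extent that it describes the rule being learned. For the noisy linear perceptron, Saad (1996), building on Krogh and Hertz (1992), calculated the generalization error for a general Gaussian prior. He showed that isotropic weight decay is unstable when groups of weights differ in signal-to-noise ratio. That analysis takes the structure of the rule as given. It comes with the warning that an elaborate prior requires additional information, and it leaves open how much.

In general terms the problem is the following. Rules with $N$ weights are drawn from a Gaussian distribution whose principal axes are unknown. We see $p$ examples of each of $T$ such rules, and are then asked to learn a new one. We would like to know the smallest possible generalization error, whether it can be reached efficiently, and whether a Gaussian prior can reach it. The last point is not automatic. Uncertainty about the covariance makes the Bayesian prior a mixture of Gaussians, and such mixtures include sparse priors, for which weight decay is far from optimal.

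The case of a known prior is now rigorous (Wu and Xu, 2020; Hastie et al., 2022), as is the tuning of a fixed number of group penalties (Ignatiadis and Lolas, 2020). Learning the prior from related rules was studied by Baxter (1997) and Heskes (2000). Jin, Balasubramanian and Paul (2024) obtained precise risks for generalized ridge regression in this model, together with conditions for consistent estimation of the covariance. Rates are known for a shared subspace (Tripuraneni, Jin and Jordan, 2021; Cai, Chakraborty and Kpotufe, 2026). The scale $T\sim N^3/p^2$ appears in the work of Azizyan, Krishnamurthy and Singh (2018) on covariance estimation from projections. We are concerned with exact limits when the covariance may have full rank and can be learned only in part.

The closest exact results concern large matrices measured by operators that mix all their entries (Maillard et al., 2024; Xu et al., 2025). From that work we take the idea of combining message passing with eigenvalue shrinkage. Here each label involves only one rule, and the target is a rule outside the sample.

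Three results make the calculation possible.

- Gaussian priors suffice, in a sense that requires no symmetry and is uniform in the dimension (Theorem 1).
- The self-consistent equation has one solution for every bounded spectrum, so the iteration cannot be trapped in a metastable state (Lemma 2).
- For every $p=o(N)$, including $p=1$, a simple moment matrix allows optimal estimation of the covariance (section 4).

Section 2 defines the performance measures and states Theorem 1. Sections 3 and 4 treat many and few examples per rule, and section 5 summarizes. The longer calculations are in the appendices.

## 2 Calculating performance measures

Let $C$ be an $N\times N$ covariance matrix with $0\preceq C\preceq c_+$. The rules $w_1,\dots,w_T$ are independent $\mathcal N(0,C)$ vectors and form the columns of a matrix $W$. The data $D$ consist of the pairs $(X_\ell,y_\ell)$, where

$$y_\ell=X_\ell w_\ell+\eta_\ell .\tag{2.1}$$

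The $p\times N$ matrices $X_\ell$ have independent $\mathcal N(0,1/N)$ entries. The noise has independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$. A new rule $w\sim\mathcal N(0,C)$ generates data $(X,y)$ in the same way, with $p'$ examples and $p'/N\to\alpha'\in(0,\infty)$. A learner $\hat w(D,X,y)$ has generalization error

$$\epsilon_g=\mathbb E|\hat w-w|^2/N .$$

Except in Theorem 1, the eigenvalues of $C$ are deterministic, and their empirical distribution converges to a law $\rho$ with mean $\bar c$. The learner knows the eigenvalues and $\sigma$. We define

$$\epsilon^{\rm opt}=\inf_{\hat w}\ \sup_{\text{eigenvectors of }C}\epsilon_g .$$

For lower bounds we give the eigenvectors the Haar distribution. Our algorithms are rotation equivariant, so their error does not depend on the eigenvectors.

We write $\tau(A)=\operatorname{Tr}A/N$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A *filter* is a Lipschitz function that is constant for large positive and large negative arguments.

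### 2.1 MAP solutions

A Gaussian prior with covariance $K$, that is, with penalty matrix $\sigma^2K^{-1}$, gives the MAP solution

$$\hat w=F(K)y,\qquad F(K)=KX^T(XKX^T+\sigma^2)^{-1}.$$

This is the best estimator linear in $y$ whenever $w$ has second moment $K$. Direct multiplication gives

$$F(K)-F(K')=(1-F(K)X)(K-K')X^T(XK'X^T+\sigma^2)^{-1},\tag{2.2}$$

and $(1-F(K)X)^{-1}=1+KX^TX/\sigma^2$.

For a law $\nu$ on $[0,c_+]$, define the response function $G(\alpha',\nu)$ by

$$G=\int\frac{c\,d\nu(c)}{1+\omega c},\qquad \omega(\sigma^2+G)=\alpha'.\tag{2.3}$$

The solution is unique, since $\omega(\sigma^2+G)$ increases strictly with $\omega$. Up to normalization, this is Eq. (2.11) of Saad (1996). His Eq. (2.13) takes the following form.

**Lemma 1** (Saad, 1996; rigorously, Hastie et al., 2022). *Let $0\preceq K\preceq c_+$ be fixed before the new rule and its data are drawn. Let $\omega$ solve (2.3) for the spectral law of $K$. Uniformly in $C$ and $K$, the MAP solution has*

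$$\epsilon_g=\frac{\tau\big(C(1+\omega K)^{-2}\big)+\sigma^2d}{1-d}+o(1),\qquad d=\frac{\tau\big(\omega^2K^2(1+\omega K)^{-2}\big)}{\alpha'}.\tag{2.4}$$

For $K$ bounded below, this is the risk of ridge regression with input covariance $K$. Both sides are uniformly continuous in $K$, which covers singular $K$. For $K=C$, the right side reduces to $G$.

We call a sequence $\hat K(D)$, with $0\preceq\hat K\preceq c_+$, *calibrated with spectrum $\hat\rho$* if, for every continuous $f$,

$$\tau(f(\hat K))\to\int f\,d\hat\rho,\qquad \tau\big(f(\hat K)(C-\hat K)\big)\to0$$

in probability. By (2.4), such a prior has $\epsilon_g\to G(\alpha',\hat\rho)$.

### 2.2 Sufficiency of Gaussian priors

**Theorem 1.** *Let $(C,D)$ have any joint distribution with $0\preceq C\preceq c_+$. Let $X$ be any fixed matrix with $N$ columns and $\|X\|\le x_+$. Given $(C,D)$, let $w,w^{(1)},\dots,w^{(n)}$ be independent $\mathcal N(0,C)$ rules, with outputs $y,y^{(1)},\dots,y^{(n)}$ on the inputs $X$ and independent Gaussian noise of variance $\sigma^2>0$. Put $\bar C=\mathbb E[C\mid D,y^{(1)},\dots,y^{(n)}]$. Then for $n\ge2$,*

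$$\frac1N\mathbb E|w-F(\bar C)y|^2\le\frac1N\mathbb E\big|w-\mathbb E[w\mid D,y]\big|^2+\frac{\Lambda}{(\log n)^{1/4}},$$

*where $\Lambda$ depends only on $c_+$, $x_+$ and $\sigma$.*

Thus any advantage of the hierarchical learner can be made up, to a given accuracy, by a number of extra rules that does not grow with $N$. The proof is in appendix A.

We return to the Haar model and write $Z=(X,y^{(1)},\dots,y^{(n)})$. The capacity bound for a Gaussian channel gives

$$I(C;Z\mid D)=O(nN).\tag{2.5}$$

This is negligible on the scale $N^2$ at which $C$ is learned.

**Proposition 1.** *Let $\hat K(D)$ be calibrated with spectrum $\hat\rho$. Suppose that for every fixed $n$,*

$$\mathbb E\big\|\mathbb E[C\mid D,Z]-\hat K\big\|_F^2=o(N).\tag{2.6}$$

*Then $\liminf\epsilon^{\rm opt}\ge G(\alpha',\hat\rho)$.*

*Proof.* Apply Theorem 1 conditionally on $X$. The bound $\|X\|\le2+\sqrt{\alpha'}$ fails with exponentially small probability. By (2.2) and (2.6), the errors of $F(\bar C)y$ and $F(\hat K)y$ differ by $o(1)$. Let $N\to\infty$ and then $n\to\infty$. ∎

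## 3 Many examples per rule

In this section $p/N\to\alpha$ and $N/T\to q$, with $\alpha,q\in(0,\infty)$ and $q\ne1$.

### 3.1 Generalization error

Consider first rules that are observed directly, at signal-to-noise ratio $s=1/t$:

$$Y=W+\sqrt t\,\Gamma,\qquad S=YY^T/T,\qquad\Sigma=C+t,\tag{3.1}$$

where $\Gamma$ has independent standard Gaussian entries. Let $\mu$ be the limiting spectral law of $S$. The limit $m(z)$ of $T^{-1}\operatorname{Tr}(Y^TY/T-z)^{-1}$ is, for $\operatorname{Im}z>0$, the unique solution in the upper half plane of

$$z=-\frac1m+q\int\frac{(c+t)\,d\rho(c)}{1+(c+t)m}.\tag{3.2}$$

We use two published results.

- The function $m$ extends continuously to real $\lambda\ne0$. Apart from an atom of mass $(1-1/q)_+$ at zero, $\mu$ has density $\operatorname{Im}m/(\pi q)$, compactly supported in $(0,\infty)$ (Silverstein and Choi, 1995).
- For bounded continuous $f$, almost surely $\tau(f(S)\Sigma)\to\int f\delta\,d\mu$. If also $f(0)=0$, then $\tau(f(S)\Sigma^{-1})\to\int f\psi\,d\mu$ (Ledoit and Péché, 2011).

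The functions in the second result are

$$\delta(\lambda)=\frac1{\lambda|m(\lambda)|^2},\qquad\psi(\lambda)=\frac{q-1}\lambda-2\operatorname{Re}m(\lambda)\qquad(\lambda>0),\tag{3.3}$$

with $\delta(0)=1/((q-1)m(0))$ when $q>1$.

Let $\hat\rho_s$ be the law of $\delta(\lambda)-t$ under $\mu$. It is supported in $[0,c_+]$. Put

$$M(s)=\int\frac{c\,d\hat\rho_s(c)}{1+sc}.$$

**Theorem 2.** *In the model of section 2, let $p/N\to\alpha\in(0,\infty)$ and $N/T\to q\in(0,\infty)\setminus\{1\}$. Then*

$$s\,(\sigma^2+M(s))=\alpha\tag{3.4}$$

*has a unique solution $s_*$, and for every $\alpha'>0$,*

$$\epsilon^{\rm opt}\longrightarrow G(\alpha',\hat\rho_{s_*}).$$

*For every $\varepsilon>0$, a Gaussian prior computed from $D$ in polynomial time has limiting error within $\varepsilon$ of this value.*

The main analytic input is the following lemma, proved in appendix B.

**Lemma 2.** *(i) In (3.1), the Bayes error per entry of $W$ tends to $M(s)$. We have $0\le t\psi\le1$ wherever $\mu$ has positive density. For bounded, piecewise continuous $g$, the error per entry of $g(S)Y$ tends to*

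$$M(s)+\int\lambda\,(g-1+t\psi)^2d\mu .\tag{3.5}$$

*(ii) $M(s)$ is nonincreasing and $sM(s)$ is nondecreasing.*

By (ii), $M$ is locally Lipschitz. Also, for $h\ge0$, the function $(s-h)(\sigma^2+M(s))$ has slope at least $\sigma^2$ on $s>h$. Hence

$$(s-h)(\sigma^2+M(s))=a\tag{3.6}$$

has a unique, locally Lipschitz solution $s(a,h)$. In particular $s_*=s(\alpha,0)$ is unique.

### 3.2 Optimal weight decay

The algorithm converts the regression data into direct observations of the form (3.1). For use in the lower bound, we allow any ratio $p/N\to a>0$, and side information $V_h=\sqrt h\,W+\Gamma'$ with independent standard Gaussian $\Gamma'$. The actual learner has $h=0$.

Fix a small $\theta>0$ and independent standard Gaussian matrices $\Delta^k$. Start from $\hat W^0=\theta\Delta^0$ and $R^{-1}=0$, and iterate

$$\begin{aligned}
R^k_\ell&=y_\ell-X_\ell\hat W^k_\ell+b_kR^{k-1}_\ell, & U^k_\ell&=\hat W^k_\ell+X_\ell^TR^k_\ell/a,\\
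Y^k&=(\omega_kU^k+\sqrt h\,V_h)/s_k, & \hat W^{k+1}&=g_k\big(Y^k(Y^k)^T/T\big)Y^k+\theta\Delta^{k+1}.
\end{aligned}\tag{3.7}$$

The subscript $\ell$ denotes a column, and the $g_k$ are filters with values in $[0,1]$. The constants are $E_0=\bar c+\theta^2$, $b_0=0$ and

$$\omega_k=\frac a{\sigma^2+E_k},\qquad s_k=h+\omega_k,\qquad b_{k+1}=\frac{\omega_k}{as_k}\int\lambda g_k\psi\,d\mu,$$

$$E_{k+1}=M(s_k)+\int\lambda\,(g_k-1+\psi/s_k)^2d\mu+\theta^2,$$

with $\mu$ and $\psi$ evaluated at $s_k$.

**Lemma 3.** *For each fixed $k$, there is a coupling with a standard Gaussian $\Gamma$, independent of $(C,W)$, such that*

$$\mathbb E\|Y^k-W-\Gamma/\sqrt{s_k}\|_F^2=o(NT).$$

*Moreover $\mathbb E\|\hat W^k-W\|_F^2/(NT)\to E_k$.*

The proof is in appendix C.

The recursion $E\mapsto M(h+a/(\sigma^2+E))$, started at $\bar c$, decreases to its unique fixed point. Choose $k$ large, then $\theta$ small and each $g_j$ close to $1-\psi/s_j$ in $L^2(\lambda\,d\mu)$. By continuity, $s_k$ and $E_k$ are then as close as we wish to $s(a,h)$ and $M(s(a,h))$.

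To obtain the prior, take a filter $\varphi$ with values in $[0,c_+]$ that approximates $\delta-1/s_*$ in $L^2(\mu)$, at $s=s_*$. Run (3.7) with $a=\alpha$ and $h=0$ until $s_k$ is sufficiently close to $s_*$. Set

$$\hat K=\varphi\big(Y^k(Y^k)^T/T\big).$$

Lipschitz functional calculus is Lipschitz in Frobenius norm. Lemma 3 and (3.3) therefore show that $\hat K$ satisfies the calibration conditions to any prescribed accuracy. Lemma 1 gives the upper bound in Theorem 2. Letting the accuracy improve slowly with $N$ gives a sequence $\hat K$ that is calibrated with spectrum $\hat\rho_{s_*}$.

### 3.3 Optimality

We use an area argument in the style of Montanari and Tse (2006). The errors of the algorithm already account for all the information about $W$, so no learner can have smaller ones.

Let $e_N(h)$ be the Bayes error per entry of $W$ given $(D,Z,V_h)$, and put $e(h)=M(s(\alpha,h))$. Section 3.2 shows that $\limsup e_N(h)\le e(h)$.

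Reveal $D$ in rounds of one example per rule. If the current Bayes error is $E$, a round carries at most $\frac T2\log(1+E/\sigma^2)$ nats, by the Gaussian bound on entropy and Jensen's inequality. Bounding $E$ by the error of the algorithm gives

$$\frac{2I(W;D)}{NT}\le\int_0^\alpha\log\Big(1+\frac{M(s(a,0))}{\sigma^2}\Big)da+o(1).\tag{3.8}$$

Next, $I(W;V_H)\le I(W;D,Z,V_H)$, and $I(W;Z\mid D)\le I(C;Z\mid D)=o(NT)$. The derivative of Gaussian-channel information with respect to $h$ is half the Bayes error (Guo, Shamai and Verdú, 2005). With Lemma 2(i), this yields

$$\int_0^HM(h)\,dh\le\frac{2I(W;D)}{NT}+\int_0^He_N(h)\,dh+o(1).\tag{3.9}$$

With $s=s(a,h)$, define

$$\Psi(a,h)=\int_0^sM+a\log\Big(1+\frac{M(s)}{\sigma^2}\Big)-(s-h)M(s).$$

By (3.6), $d\Psi=\log(1+M/\sigma^2)\,da+M\,dh$. The integral in (3.8) plus $\int_0^He$ therefore equals $\Psi(\alpha,H)$. Since $M(s)\le1/s$ and $s-h\le\alpha/\sigma^2$, we have $\Psi(\alpha,H)\le\int_0^HM+2\alpha/(\sigma^2H)$. Thus

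$$\limsup_N\int_0^H(e-e_N)\,dh\le\frac{2\alpha}{\sigma^2H}.\tag{3.10}$$

For any $h_0>0$, Fatou's lemma shows that the integral over $[h_0,H]$ has nonnegative lower limit. Letting $H\to\infty$ gives $\limsup\int_0^{h_0}(e-e_N)\le0$. Since $e_N$ is nonincreasing and $e$ is continuous, letting $h_0\to0$ gives

$$e_N(0)\to M(s_*).\tag{3.11}$$

It remains to prove (2.6). Add a $(T+1)$st rule with $p$ examples $(X',y')$, independent of $(D,Z)$ given $C$. Let $F'$ be its MAP matrix, and put $\bar C=\mathbb E[C\mid D,Z]$.

By (3.11) for $T+1$ rules and exchangeability, every estimator of this rule has error at least $M(s_*)-o(1)$. This includes the best linear estimator, $F'(\bar C)y'$. On the other hand, the error of $F'(\hat K)y'$ tends to $G(\alpha,\hat\rho_{s_*})$, which equals $M(s_*)$ by (3.4).

The orthogonality principle and the bound $\operatorname{Cov}(y')\succeq\sigma^2$ now give $\mathbb E\|F'(\hat K)-F'(\bar C)\|_F^2=o(N)$. By (2.2) and the Gaussian tail of $\|X'\|$,

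$$\frac pN\,\mathbb E\|\hat K-\bar C\|_F^2=\mathbb E\|(\hat K-\bar C)X'^T\|_F^2=o(N).$$

Proposition 1 completes the proof of Theorem 2. ∎

## 4 Few examples per rule

We now take $1\le p=o(N)$, so that the data on any one rule say almost nothing about it. Put $v=\sigma^2+\tau(C)$, and suppose that

$$\frac{T\,p(p+1)}{v^2N^3}\to r\in(0,\infty).\tag{4.1}$$

### 4.1 Generalization error

Let $\mu_r$ be the free convolution of $\rho$ with the centred semicircle law of variance $1/r$. Its Stieltjes transform is the unique solution in the upper half plane of

$$m=\int\frac{d\rho(c)}{c-z-m/r},\tag{4.2}$$

and it extends continuously to the real line (Biane, 1997). Let $\hat\rho^{\,r}$ be the law under $\mu_r$ of

$$\varphi_r(\lambda)=\lambda+\tfrac2r\operatorname{Re}m(\lambda),$$

which is the shrinkage function of Bun et al. (2016).

**Theorem 3.** *In the model of section 2, let $1\le p=o(N)$ and assume (4.1). Then for every $\alpha'>0$,*

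$$\epsilon^{\rm opt}\longrightarrow G(\alpha',\hat\rho^{\,r}).$$

*For every $\varepsilon>0$, a Gaussian prior computed from $D$ in polynomial time has limiting error within $\varepsilon$ of this value.*

For example, let $\rho$ be a semicircle law of variance $u$. Then $\hat\rho^{\,r}$ is a semicircle law with the same mean and with variance $ru^2/(1+ru)$.

### 4.2 Optimal weight decay

No iteration is needed in this regime. Form the moment matrix

$$\hat Y=\frac{N^2}{Tp(p+1)}\sum_{\ell=1}^TX_\ell^T(y_\ell y_\ell^T-v)X_\ell .$$

For the lower bound we again allow side information, now $Y_h=C+\Gamma/\sqrt h$. Here $\Gamma$ is symmetric, with density proportional to $\exp(-N\operatorname{Tr}\Gamma^2/4)$.

**Lemma 4.** *Let $h\ge0$ and $Y=(r\hat Y+hY_h)/(r+h)$. For bounded continuous $f$, in probability,*

$$\tau(f(Y))\to\int f\,d\mu_{r+h},\qquad\tau(Cf(Y))\to\int f\varphi_{r+h}\,d\mu_{r+h}.$$

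*The same holds for $Y=Y_h$ with $h>0$ and $r=0$.*

The proof is in appendix D. It follows that $0\le\varphi_r\le c_+$, $\mu_r$-almost everywhere.

Take $\hat K=\varphi(\hat Y)$, where the filter $\varphi$ has values in $[0,c_+]$ and approximates $\varphi_r$ in $L^2(\mu_r)$. Lemmas 1 and 4 give the upper bound in Theorem 3. Improving the approximation slowly with $N$ gives a sequence that is calibrated with spectrum $\hat\rho^{\,r}$ and satisfies

$$\frac1N\mathbb E\|\hat K-C\|_F^2\to M_0(r):=\int c^2d\rho-\int\varphi_r^2\,d\mu_r.\tag{4.3}$$

### 4.3 Optimality

Appendix D also shows that $M_0$ is continuous on $(0,\infty)$, and that $M_0(h)$ is the limiting normalized Bayes error for $C$ given $Y_h$. In particular $M_0(h)\le1/h$.

Reveal the data one rule at a time, and let $\bar C_\ell$ be the posterior mean of $C$ before rule $\ell$. Put

$$\Omega=X_\ell CX_\ell^T+\sigma^2,\qquad\bar\Omega=X_\ell\bar C_\ell X_\ell^T+\sigma^2 .$$

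Rule $\ell$ carries at most $\mathbb E\,\mathrm{KL}(\mathcal N(0,\Omega)\,\|\,\mathcal N(0,\bar\Omega))$ nats about $C$. By Taylor's formula for $-\log\det$, this divergence is at most $\|\Omega-\bar\Omega\|_F^2/(4v_-^2)$, where $v_-\ge\sigma^2$ is the least eigenvalue of the two matrices. Since $C-\bar C_\ell$ is traceless,

$$\mathbb E_{X_\ell}\|\Omega-\bar\Omega\|_F^2=p(p+1)\,\|C-\bar C_\ell\|_F^2/N^2.\tag{4.4}$$

For $p=o(N)$, the Hanson–Wright inequality and a net on the sphere give

$$\|X_\ell BX_\ell^T-\tau(B)\|\to0\quad\text{in every }L^k,\tag{4.5}$$

uniformly over $B$ of bounded norm. Hence $v_--v\to0$ in probability. By Gaussian hypercontractivity, the $L^2$ norm of $\|\Omega-\bar\Omega\|_F^2$ is at most a constant times its mean. We may therefore replace $v_-$ by $v$ at the cost of a factor $1+o(1)$. Summing over $\ell$, and applying (4.3) to initial segments of the data, gives

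$$\frac{4I(C;D)}{N^2}\le\int_0^rM_0+o(1).$$

Let $e_N(h)$ now denote the normalized Bayes error for $C$ given $(D,Z,Y_h)$, and put $e(h)=M_0(r+h)$. Lemma 4 gives $\limsup e_N(h)\le e(h)$. As in (3.9),

$$\int_0^HM_0\le\int_0^rM_0+\int_0^He_N+o(1),$$

so $\limsup\int_0^H(e-e_N)\le r/H$. The argument following (3.10) yields $e_N(0)\to M_0(r)$.

By (4.3), $\hat K$ attains this error. Orthogonality then gives (2.6), and Proposition 1 proves Theorem 3. ∎

### 4.4 Stability analysis for the isotropic weight decay

The best isotropic prior is $K=\tau(C)$, with limiting error $G(\alpha',\delta_{\bar c})$, where $\delta_{\bar c}$ is the point mass at $\bar c$. We can now say when the data justify abandoning it.

**Corollary.** *Consider the model of section 2.*

*(i) If $Tp^2=o(N^3)$, with $p\ge1$ arbitrary, then $\epsilon^{\rm opt}\to G(\alpha',\delta_{\bar c})$.*

*(ii) Under the assumptions of Theorem 2 or Theorem 3, $\lim\epsilon^{\rm opt}<G(\alpha',\delta_{\bar c})$ unless $\rho$ is a point mass.*

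*Proof.* (i) Use (4.4) with $v_-\ge\sigma^2$, together with (2.5). This gives $I(C;D,Z)=o(N^2)$.

Concentration on the orthogonal group gives $\log\mathbb E\,e^{\operatorname{Tr}AC}\le\Lambda\|A\|_F^2/N$ for symmetric traceless $A$, with a constant $\Lambda$. Apply the variational formula for relative entropy to the posterior, with $A=N(\bar C-\tau(C))/(2\Lambda)$ and $\bar C=\mathbb E[C\mid D,Z]$. We obtain

$$\mathbb E\|\bar C-\tau(C)\|_F^2\le4\Lambda\,I(C;D,Z)/N=o(N).$$

Proposition 1 now applies with $\hat K=\tau(C)$.

(ii) The contracted spectrum has mean $\bar c$. Under the limiting spectral law, the covariance of $\lambda$ with the shrinkage function is the limit of $\tau(SC)-\tau(S)\tau(C)$, or of the same expression with $Y_r$ in place of $S$. This limit is the variance of $\rho$. The contracted spectrum is therefore not a point mass, and strict concavity of $c/(1+\omega c)$ in (2.3) gives the claim. ∎

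## 5 Discussion

We have calculated how much of the benefit of a general Gaussian prior survives when its principal axes must be learned. In both regimes, the optimal learner may use ordinary weight decay with a suitable matrix. Its learning curve is still given by (2.3), and the uncertainty about the prior enters only through the spectrum.

When examples are scarce, a rule with $p$ examples contributes in proportion to $p(p+1)$. Order $N^3$ rules are needed with one example each, against order $N$ when $p\propto N$. Below the scale $Tp^2\sim N^3$, the isotropic prior is asymptotically optimal for every bounded spectrum.

A known input covariance $\Xi$ is covered by whitening, with our assumptions placed on $\Xi^{1/2}C\Xi^{1/2}$. We have not treated unknown input covariances, unbounded spectra or the case $T/N\to1$. We do not expect the logarithmic rate in Theorem 1 to be sharp. It also remains open how closely maximizing the evidence over all covariance matrices approaches the limits found here.

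## References

Azizyan, M., Krishnamurthy, A. and Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 64.

Baxter, J. (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 28.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Information and Inference*, 9.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 46.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 325.

Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 62.

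Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50.

Heskes, T. (2000). Empirical Bayes for learning to learn. *ICML*.

Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

Jin, Y., Balasubramanian, K. and Paul, D. (2024). Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. Preprint.

Krogh, A. and Hertz, J. (1992). Generalization in a linear perceptron in the presence of noise. *J. Phys. A*, 25.

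Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, 151.

Maillard, A., Troiani, E., Martin, S., Krzakala, F. and Zdeborová, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19.

Montanari, A. and Tse, D. (2006). Analysis of belief propagation for non-linear problems: the example of CDMA. *IEEE Information Theory Workshop*.

Saad, D. (1996). General Gaussian priors for improved generalization. *Neural Networks*, 9.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54.

Tripuraneni, N., Jin, C. and Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.

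Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.

Xu, Y., Maillard, A., Zdeborová, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. *COLT*.

## A Sufficiency of Gaussian priors

We prove Theorem 1. Implied constants depend only on $c_+$, $x_+$ and $\sigma$, and we may assume that $n$ is large. The first step combines the pinning idea of Montanari (2008) with a Gaussian form of the linearity test of Blum, Luby and Rubinfeld (1993).

**Step 1: the Bayes estimator is nearly linear given $C$.** Let $e_j$ be the total Bayes error for $w$ given $D,y,y^{(1)},\dots,y^{(j)}$. The sequence is nonincreasing, and $e_0\le c_+N$. Choose $j<n$ with $e_j-e_{j+1}\le c_+N/n$.

Let $\mathcal G$ be generated by $D,y^{(1)},\dots,y^{(j)}$. Write $y'=y^{(j+1)}$ and

$$f(y)=\mathbb E[w\mid\mathcal G,y]=\mathbb E[F(C)\mid\mathcal G,y]\,y .$$

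This function is odd and has at most linear growth.

Similarly $\mathbb E[w\mid\mathcal G,y,y']=\bar Fy$, where $\bar F$ depends only on $\mathcal G$ and $yy^T+y'y'^T$. By orthogonality, $\mathbb E|f(y)-\bar Fy|^2=e_j-e_{j+1}$.

The three pairs $(y,y')$, $(y',y)$ and $(y+y',y-y')/\sqrt2$ have the same law given $(C,\mathcal G)$, and they give the same $\bar F$. The triangle inequality yields

$$\mathbb E\Big|f\Big(\frac{y+y'}{\sqrt2}\Big)-\frac{f(y)+f(y')}{\sqrt2}\Big|^2\le\theta^2N,\qquad\theta^2=6c_+/n .$$

Given $(C,\mathcal G)$, the vectors $y$ and $y'$ are independent and Gaussian. Expand $f$ in its Hermite components $f_k$, with $k$ odd. The conditional expectation of the square above equals

$$2\sum_k\big(1-2^{(1-k)/2}\big)\|f_k\|_{L^2}^2\ \ge\ \sum_{k\ge3}\|f_k\|_{L^2}^2 .$$

The linear component therefore defines a matrix $A=A(C,\mathcal G)$ with

$$\mathbb E|f(y)-Ay|^2\le\theta^2N,\qquad\mathbb E\|A\|_F^2\le c_+N/\sigma^2.\tag{A.1}$$

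**Step 2: one more rule nearly determines $A$.** Draw $C'$ from the posterior given $(\mathcal G,y')$, using independent randomness, and put $A'=A(C',\mathcal G)$. Both $Ay'$ and $A'y'$ approximate $f(y')$, so

$$\mathbb E|(A-A')y'|^2\le4\theta^2N.\tag{A.2}$$

Put $\beta=(\log n)^{-1/2}$ and $k=\lceil\beta N\rceil$. Let $\mathcal B$ be the event that $A-A'$ has at least $k$ singular values above $\beta$. Let

$$\mathcal E=\mathcal B\cap\{|(A-A')y'|^2\le\theta N\}.$$

Compare the true law $\mathbb P$ with the law $\mathbb Q$ under which $C'$ is independent of $(C,y')$ given $\mathcal G$. Under $\mathbb Q$, given $(C,C',\mathcal G)$, the vector $y'$ is Gaussian with covariance at least $\sigma^2$. The lower tail of the $\chi^2_k$ distribution gives

$$\mathbb Q(\mathcal E)\le\big(e\theta/(\sigma^2\beta^3)\big)^{k/2}.$$

On the other hand,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(C';y'\mid\mathcal G)=I(C;y'\mid\mathcal G)\le\tfrac N2\log(1+c_+x_+^2/\sigma^2).$$

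Hence

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}=O\Big(\frac1{\beta\log n}\Big)=O(\beta).$$

By (A.2) and Markov's inequality, $\mathbb P(\mathcal B)\le\mathbb P(\mathcal E)+4\theta=O(\beta)$.

**Step 3: a linear estimator.** Let $\Pi$ project on the left singular vectors of $A'$ with singular values above $L=\beta^{-1/4}$. Put $\tilde A=(1-\Pi)A'$. Then $\|\tilde A\|\le L$, and $\mathbb E\operatorname{rank}\Pi=O(N/L^2)$ by (A.1).

The pair $(w,y)$ is independent of $(\mathcal G,y',C')$ given $C$. The event $\mathcal B$ therefore contributes $O(\beta L^2N)$ to $\mathbb E|w-\tilde Ay|^2$.

Outside $\mathcal B$, write $A'=A+A_1+A_2$, with $\|A_1\|\le\beta$ and $\operatorname{rank}A_2<\beta N$. Let $\Pi'$ project on the sum of the ranges of $\Pi$ and $A_2$. Then

$$|w-\tilde Ay|^2\le|w-Ay-A_1y|^2+2|\Pi'w|^2+2|(\Pi'-\Pi)\tilde Ay|^2,$$

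and $\Pi'-\Pi$ has rank below $\beta N$. Taking expectations gives

$$\mathbb E|w-\tilde Ay|^2\le e_j+O\big(\theta+\beta+L^{-2}+\beta L^2\big)N\le e_0+O(\beta^{1/2})N .$$

The matrix $\tilde A$ is a randomized function of $D,y^{(1)},\dots,y^{(n)}$. Among all such matrices, $F(\bar C)$ has the least error. ∎

## B Directly observed rules

We prove Lemma 2. Put $\Phi=\int\lambda\psi^2d\mu$.

**Step 1: the Bayes error.** We have $\mathbb E[W\mid Y,C]=(1-t\Sigma^{-1})Y$, $\int\lambda\,d\mu=\bar c+t$ and $\int\lambda\psi\,d\mu=1$. Expanding the square and using (3.3) gives (3.5), with $t-t^2\Phi$ in place of $M(s)$.

The Bayes estimator is $(1-tH)Y$, where $H=\mathbb E[\Sigma^{-1}\mid Y]$ and $0\preceq H\preceq1/t$. The positive eigenvalues $\lambda_i$ of $S$ are almost surely distinct. Reflecting any eigenvector preserves the posterior, so each is also an eigenvector of $H$, with eigenvalue $h_i$, say.

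For any orthogonal $O$, Haar invariance shows that the likelihood ratio of $O\Sigma O^T$ to $\Sigma$ has posterior mean one. Jensen's inequality gives $\operatorname{Tr}(OHO^TS)\ge\operatorname{Tr}(HS)$. Letting $O$ exchange two eigenvectors shows that $h_i$ is nonincreasing in $\lambda_i$.

Divide $(0,\infty)$ into $k$ intervals of equal $\mu$-mass. On each interval, the average of the $h_i$ converges in probability to the $\mu$-average of $\psi$, since conditional expectation preserves $L^1$ convergence to a constant. By monotonicity, the oscillations of the $h_i$ over the intervals sum to at most $1/t$.

The Bayes estimator is therefore within mean square distance $O(1/k)+o(1)$ per entry of $g(S)Y$, for a deterministic step function $g$. Letting $k\to\infty$ shows that its error tends to $t-t^2\Phi$. The same argument shows that $\psi$ is nonincreasing and lies in $[0,1/t]$ wherever the density is positive.

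**Step 2: identification with $M$.** Put $\kappa=|1-q|$ and $m_0(z)=m(z)+(1-q)_+/z$. Write $m_0=a+ib$ on the real line. For $\lambda>0$ we have $d\mu=b\,d\lambda/(\pi q)$ and $\psi=\kappa/\lambda-2a$.

The functions $m_0^2$ and $zm_0^3$ are analytic in the upper half plane, continuous up to its boundary, and $O(|z|^{-2})$ at infinity. Their integrals over the real line vanish, so

$$\int ab\,d\lambda=0,\qquad3\int\lambda a^2b\,d\lambda=\int\lambda b^3d\lambda .$$

It follows that

$$\pi q\,\Phi=\frac43\int\lambda b^3d\lambda+\kappa^2\int\frac b\lambda\,d\lambda.\tag{B.1}$$

The same two identities show that the right side equals $\pi q\int d\mu/\delta$.

- For $q<1$, use $1/\delta=\lambda((a-\kappa/\lambda)^2+b^2)$.
- For $q>1$, use $1/\delta=\lambda(a^2+b^2)$. The atom at zero supplies the last term, since $\pi m(0)=\int(b/\lambda)\,d\lambda$.

Therefore $t-t^2\Phi=\int t(\delta-t)/\delta\,d\mu=M(s)$, which proves (i).

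**Step 3: monotonicity.** As a limit of Bayes errors, $M$ is nonincreasing. Since $sM=1-t\Phi$, it suffices to show that $t$ times each integral in (B.1) is nondecreasing in $t$.

The positive eigenvalues of $S/t$ have the law of those of $\Gamma^T(1+C/t)\Gamma/T$, and these decrease with $t$. Hence $\int_{\lambda>0}(t/\lambda)\,d\mu$ is nondecreasing. This handles the second integral.

For the first integral we need some regularity. Let $m$ be a root of (3.2) in the upper half plane, for real $z=\lambda>0$. Taking imaginary parts gives

$$1=q\int\frac{(c+t)^2\,d\rho}{|c+t+1/m|^2}.$$

A multiple root would satisfy the same equation without the absolute value. This is impossible, because $c+t+1/m$ is not real. The root therefore continues smoothly to nearby $(z,t)$, and by uniqueness it agrees with the Stieltjes transform.

Thus $\{b>0\}$ is open in $(\lambda,t)$, and $m$ is smooth there. On this set $|m|^2=1/(\lambda\delta)\le1/(\lambda t)$. Passing to limits in (3.2) shows that $\{b\ge\varepsilon\}$ is compact when $t$ is confined to a compact interval.

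Implicit differentiation of (3.2) gives $\partial_tm=\partial_z(zm^2+(1-q)m)$. Hence

$$\partial_tb=-\partial_\lambda(\lambda\psi b)\quad\text{on }\{b>0\}.$$

Let $\chi(b)=(b-\varepsilon)_+^3$. The cutoff justifies differentiation under the integral and integration by parts:

$$\frac d{dt}\int\lambda\chi\,d\lambda=\int\Big[\lambda\psi\,(2\chi-b\chi')+\lambda^2(\partial_\lambda\psi)(\chi-b\chi')\Big]d\lambda .$$

The second term is nonnegative, since $\partial_\lambda\psi\le0$ and $\chi\le b\chi'$. In the first term, $2\chi-b\chi'=-\chi-3\varepsilon(b-\varepsilon)_+^2$ and $0\le\psi\le1/t$. Therefore

$$\frac d{dt}\Big(t\int\lambda\chi\,d\lambda\Big)\ge-3\varepsilon\int\lambda b^2d\lambda .$$

Integrating in $t$ and letting $\varepsilon\to0$ proves (ii). ∎

## C Analysis of the iteration

We prove Lemma 3 by the conditioning method of Bolthausen (2014), with a perturbation as in Berthier, Montanari and Nguyen (2020). The additional feature is that there are $T\to\infty$ input matrices, coupled through the filter. It suffices to prove the claim along a further subsequence of any subsequence.

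Fix $C$. The columns of the iterates are exchangeable. Since $0\le g_k\le1$, their norms divided by $\sqrt N$ have bounded moments of every order. For these matrices and their Gaussian approximations, a difference of $o_P(\sqrt N)$ in one column is thus equivalent to an expected squared Frobenius difference of $o(NT)$. We denote either by $\approx$.

For each rule, dropping the index $\ell$, put $e^k=w-\hat W^k$. Let $u_0,u_1,\dots$ and $v_0,v_1,\dots$ be the Gram–Schmidt vectors of $e^0,e^1,\dots$ and of $R^0,R^1,\dots$.

Condition on $W$, $V_h$, the label noise and the $\Delta^k$. Reveal $Xu_0,X^Tv_0,Xu_1,\dots$ in this order, for all rules simultaneously. Each query is determined by the earlier answers. Gaussian conditioning provides, on an enlarged probability space, vectors

$$\xi_i\sim\mathcal N(0,I_p/N),\qquad\zeta_j\sim\mathcal N(0,I_N/N).$$

They are independent across rules, and each is independent of everything revealed before it. The vector $Xu_i$ agrees with $\xi_i$ orthogonally to $v_0,\dots,v_{i-1}$, and $X^Tv_j$ agrees with $\zeta_j$ orthogonally to $u_0,\dots,u_j$.

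The components of these fresh vectors along earlier directions are $O_P(N^{-1/2})$. Hence, with errors of norm $O_P(1)$,

$$\begin{aligned}
Xe^k&=P^k+\sum_{j<k}(\zeta_j\cdot e^k)v_j, & P^k&=\sum_{i\le k}(u_i\cdot e^k)\xi_i,\\
X^TR^k&=Q^k+\sum_{i\le k}(\xi_i\cdot R^k)u_i, & Q^k&=\sum_{j\le k}(v_j\cdot R^k)\zeta_j .
\end{aligned}\tag{C.1}$$

We prove two statements by induction on $k$.

- The Gram matrix $(e^i\cdot e^j/N)_{i,j\le k}$ converges in probability to a deterministic positive definite matrix $\Theta$, with $\Theta_{jj}=E_j$.
- $R^j\approx\eta+P^j$ for $j\le k$.

Both are immediate for $k=0$. Assume them for $k$.

Continuity of the Cholesky factor shows that the coefficients $u_i\cdot e^j/\sqrt N$ converge to constants. The law of large numbers then gives

$$R^i\cdot R^j/N\to a(\sigma^2+\Theta_{ij}),\qquad\xi_i\cdot R^k=a\,u_i\cdot e^k+o_P(\sqrt N).$$

The first limit is positive definite. So $v_j\cdot R^k/\sqrt N$ converges to a constant $\gamma_j$, with $\sum_j\gamma_j^2=a(\sigma^2+E_k)$.

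Let $\Gamma_j$ be the standard Gaussian matrix with columns $\sqrt N\zeta_j$. By (C.1), $X^TR^k\approx Q^k+ae^k$, and hence

$$Y^k\approx\tilde Y^k:=W+\frac1{s_k}\Big(\frac{\omega_k}a\sum_{j\le k}\gamma_j\Gamma_j+\sqrt h\,\Gamma'\Big).$$

The noise in $\tilde Y^k$ has independent entries of variance $1/s_k$, as claimed.

The map $f_k(Y)=g_k(YY^T/T)Y$ is Lipschitz in Frobenius norm. To see this, apply the Lipschitz function $x\,g_k(x^2)$ to the symmetric dilation of $Y/\sqrt T$. Thus

$$W-\hat W^{k+1}\approx\tilde e^{\,k+1}:=W-f_k(\tilde Y^k)-\theta\Delta^{k+1}.$$

Put $\tilde e^{\,0}=W-\hat W^0$. The matrices $\tilde e^{\,i}$ and $\Gamma_j$ have operator norms $O(\sqrt N)$ in every moment. Their joint law is invariant under right multiplication by an orthogonal matrix.

For any two of them, $A$ and $B$, a diagonal entry of $A^TB/N$ is therefore a bounded quadratic form evaluated at a uniform unit vector. It differs from $\operatorname{Tr}A^TB/(NT)$ by $o_P(1)$. That trace has variance $O(1/(NT))$ by the Gaussian Poincaré inequality.

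Along a subsequence, the enlarged Gram matrix consequently has a deterministic limit. This limit is at least $\theta^2I$, because of the independent $\Delta^i$. Its new diagonal entry is $E_{k+1}$, by (3.5).

Finally, Gaussian integration by parts in $\tilde Y^k$ gives

$$\frac{\mathbb E\operatorname{div}f_k(\tilde Y^k)}{NT}=\mathbb E\,\tau\big(\Sigma^{-1}g_k(S)S\big)\to\int\lambda g_k\psi\,d\mu .$$

Integration by parts in $\Gamma_j$, with the concentration just proved, then gives

$$\zeta_j\cdot e^{k+1}=-b_{k+1}\,v_j\cdot R^k+o_P(\sqrt N).$$

By (C.1), $Xe^{k+1}\approx P^{k+1}-b_{k+1}R^k$. The last term cancels the memory term in (3.7), so $R^{k+1}\approx\eta+P^{k+1}$. This completes the induction. ∎

## D The moment matrix

**Proof of Lemma 4.** Put $\beta=N^2/(Tp(p+1))$, which is $O(1/N)$, and $Q=yy^T-v$. Wick's formula gives $\mathbb EX^TQX=p(p+1)C/N^2$. Hence, for fixed $C$,

$$\hat Y=C+\sum_\ell A_\ell,\qquad A_\ell=\beta\big(X_\ell^TQ_\ell X_\ell-p(p+1)C/N^2\big),$$

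where the $A_\ell$ are independent and centred. The trace norm of $A_\ell$ is $O(\beta p)$ in every moment, and that of the subtracted mean is $o(\beta p)$. Also $T\beta^2p^2=O(N)$.

We claim that, uniformly over deterministic $B$ of bounded norm,

$$T\,\mathbb E[A_1BA_1]=\tau(B)/r+o(N)\quad\text{in trace norm}.\tag{D.1}$$

The subtracted mean is negligible. By (4.5), $XBX^T$ may be replaced by $\tau(B)$. This leaves $\tau(B)\,T\beta^2\,\mathbb EX^TQ^2X$.

Resample the component of $X$ along $w$. This changes $X$ by $O(\sqrt{p/N})$ in norm and makes it independent of $y$. We may therefore replace $\mathbb EX^TQ^2X$ by $\mathbb E\operatorname{Tr}Q^2/N$ times the identity. Since $\mathbb E\operatorname{Tr}Q^2=v^2p(p+1)(1+o(1))$, (4.1) proves (D.1).

Take first $h=0$. For $\operatorname{Im}z>0$, let $R=(\hat Y-z)^{-1}$, and let $R_\ell$ be the same resolvent with $A_\ell$ removed. The Efron–Stein inequality shows that $\tau(R)$ and $\tau(CR)$ have variance $O(T\beta^2p^2/N^2)=O(1/N)$. Expanding the resolvent twice gives

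$$\mathbb E[A_\ell R]=-\mathbb E[A_\ell R_\ell A_\ell R_\ell]+\mathbb E[A_\ell R_\ell A_\ell R_\ell A_\ell R].$$

The last terms have total trace norm $O(T\beta^3p^3)=O(p)=o(N)$. Moreover $\mathbb E\|R-R_\ell\|\to0$. With $m_N=\mathbb E\tau(R)$, (D.1) yields

$$(C-z-m_N/r)\,\mathbb ER=1+o(N)\quad\text{in trace norm}.$$

Every limit point of $m_N$ thus solves (4.2), so $m_N\to m$. It also follows that $\tau(CR)\to1+zm+m^2/r$.

The $C$-weighted spectral measure is at most $c_+$ times the spectral measure. Taking imaginary parts on the real axis identifies its limiting density with respect to $\mu_r$ as $\varphi_r$.

For $h>0$, Gaussian integration by parts gives $\mathbb E[\Gamma R]=-u\,\mathbb E[\tau(R)R]+O(1/N)$ in operator norm, where $u$ is the coefficient of $\Gamma$ in $Y$. The Poincaré inequality supplies concentration in $\Gamma$. The two variances add up to

$$\frac r{(r+h)^2}+\frac h{(r+h)^2}=\frac1{r+h},$$

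and the rest of the argument is unchanged. The case $r=0$ omits the $A_\ell$. ∎

**Properties of $M_0$.** By Lemma 4, the normalized error of $g(Y_h)$ tends to $M_0(h)+\int(g-\varphi_h)^2d\mu_h$. The log-likelihood of $C$ is $\frac{Nh}2\operatorname{Tr}(CY_h)$ plus a term independent of its eigenvectors.

Step 1 of appendix B therefore applies. The posterior mean $\mathbb E[C\mid Y_h]$ shares the eigenvectors of $Y_h$, and its eigenvalues lie in $[0,c_+]$ and are ordered in the same way. It is approximated by deterministic step functions of $Y_h$, so the Bayes error tends to $M_0(h)$.

For continuity, take a root $m$ of (4.2) in the upper half plane, at real $z=\lambda$. Its imaginary part gives $\int|c-\lambda-m/r|^{-2}d\rho=r$. As in Step 3 of appendix B, the root is simple, and the Cauchy–Schwarz inequality gives $|m|^2\le r$. Thus $m$ is jointly smooth in $(\lambda,r)$ where $\operatorname{Im}m>0$, and the sets $\{\operatorname{Im}m\ge\varepsilon\}$ are closed.

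Hence $\varphi_r^2\operatorname{Im}m$ is jointly continuous. Locally uniformly in $r>0$, it is bounded and has bounded support. Dominated convergence in (4.3) shows that $M_0$ is continuous. ∎
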